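# Zero-free Design of Directed Networks with Real Link Weights is ∃ℝ-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the links of a given directed graph can be weighted so that a network of identical single-input single-output agents, with one input node and one output node, has a nonzero transfer function and no finite zeros. The weights are arbitrary real constants. For every fixed agent without finite zeros, we prove that this problem is complete for the existential theory of the reals, even on graphs of bounded degree. For each fixed $\varepsilon>0$, it is just as hard to distinguish $N$-node graphs that admit such a design from graphs on which every design with nonzero transfer function has at least $N-N^{\varepsilon}$ zeros. Minimum phase design for double integrators is equally hard. We also construct graphs on which zero-free weights exist but cannot be expressed by radicals, and graphs on which they must span a doubly exponential range.

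## 1 Introduction

A finite zero of a networked system corresponds to an input and an initial state that leave no trace in the measurement. Zero-dynamics attacks exploit this fact [11]. It is therefore natural to choose the couplings so that the network has no finite zeros, or at least none outside the open unit disc.

Zamani, Helmke and Anderson [14] described the zeros of a homogeneous network in terms of the agent and the interconnection matrices $(L,R,S)$. For $N$ agents without finite zeros, their design condition [14, Theorem 6] says that a single-input single-output (SISO) network is minimal and zero-free exactly when $S(zI-L)^{-1}R$ has relative degree $N$. If $(L,R)$ is reachable and $S$ is unrestricted, the condition can be met by solving a linear system. Their paper closes by asking for a systematic way to design the links so as to obtain given zero dynamics.

We prove a lower bound for this question. Once the admissible links and the input and output nodes are prescribed, meeting the design condition is as hard as solving arbitrary polynomial equations over the reals. Thus, unless $\mathrm{NP}=\exists\mathbb R$, the graphs that admit a zero-free design cannot be characterized by paths, matchings, cycle covers or any other efficiently checkable certificate. Hardness persists if one only wants to approximate the largest attainable relative degree within a factor $N^{1-\varepsilon}$. A factor $N$ is trivial to achieve.

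Earlier graph-theoretic work determines the number of zeros for generic weights [12], or relates zeros to the graph of a given network [1]. It does not settle which weightings are possible at the nongeneric points where zeros disappear. For nonnegative weights, maximizing the relative degree is a longest path problem, whose inapproximability was studied by Björklund, Husfeldt and Khanna [2]. Signed weights allow paths to cancel, and Example 1 below shows that the longest path then gives no upper bound on the relative degree. The NP-hardness results for feedback design in [3, 6] take a numerically specified plant as input, whereas our input is only a graph. We know of no earlier hardness result for zero-free design with unrestricted real weights.

Several ingredients are borrowed. We encode arithmetic by collinear points, following von Staudt, as in Mnëv's universality theorem [9]. Polynomial equations were encoded in static networks with many terminals by Dougherty, Freiling and Zeger [4]. The idea of obtaining a large gap by forcing two passages through one gadget comes from the use of the two disjoint paths problem [5] in [2]. We also use the classical connection between continued fractions and realizations [7]. Our main new step is a gadget that forces a chosen subnetwork to be a minimal realization. This prevents the designer from switching off inconvenient links, yet still allows every zero of the whole network to be removed.

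Section 2 introduces the problem and collects some preliminary facts. Section 3 translates polynomial equations into a minimal realization problem on a graph. Section 4 turns that problem into zero-free design and derives the lower bounds. Section 5 concludes.

## 2 Problem Statement and Preliminaries

A **topology** $\mathcal G$ is a directed graph on $N$ nodes, without multiple arcs, together with an input node $s$ and an output node $t$ that is reachable from $s$. Loops are permitted. A **weighting** is a matrix $L\in\mathbb R^{N\times N}$ with $L_{vu}=0$ whenever $u\to v$ is not an arc. An arc may receive weight zero. Throughout, $K$ denotes a subfield of $\mathbb R$, and a weighting is *over $K$* if its entries lie in $K$.

Each node carries a copy of one minimal discrete-time SISO system $(A_0,b_0,c_0)$ of order $n\ge1$. Its transfer function is $g=p/q$, where $q(z)=\det(zI-A_0)$. As in [14], with $R=e_s$, $S=e_t^\top$ and $D=0$, the network has the matrices
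$$
\mathbf A=I_N\otimes A_0+L\otimes b_0c_0,\qquad \mathbf B=e_s\otimes b_0,\qquad \mathbf C=e_t^\top\otimes c_0 .
$$
Its interconnection transfer function is
$$
\phi(z)=e_t^\top(zI-L)^{-1}e_s .
$$
We call $L$ **transmitting** if $\phi\ne0$. The finite zeros of a transmitting network, with multiplicities, are the roots of the determinant of
$$
\Sigma(z)=\begin{pmatrix}zI-\mathbf A&-\mathbf B\\ \mathbf C&0\end{pmatrix}.
$$
A **zero-free design** is a transmitting weighting without finite zeros. A **minimum phase design** is a transmitting weighting whose finite zeros all lie in the open unit disc.

For a strictly proper rational function $f$, we write $\operatorname{ord}f$ for its relative degree, also called its order, and $\delta(f)$ for its McMillan degree. We set $\operatorname{ord}0=\infty$. Every transmitting weighting satisfies
$$
1\le\operatorname{ord}\phi\le\delta(\phi)\le N. \tag{1}
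$$
Let $r^*(\mathcal G)$ be the maximum of $\operatorname{ord}\phi$ over all transmitting weightings.

The first lemma is the SISO case of [14, Theorem 4], with multiplicities.

**Lemma 1.** *Let $L$ be transmitting and let $r=\operatorname{ord}\phi$. There are $c\ne0$ and $\lambda_1,\dots,\lambda_{N-r}\in\mathbb C$ such that*
$$
\det\Sigma(z)=c\,p(z)^r\prod_{j=1}^{N-r}\bigl(q(z)-\lambda_jp(z)\bigr).
$$

**Proof.** Put $h=q/p$. The network transfer function is $\phi(h)$, and $\det(zI-\mathbf A)=p^N\det(hI-L)$. Hence $\det\Sigma=p^NP(h)$, where $P(\lambda)=\det(\lambda I-L)\phi(\lambda)$ is a polynomial of degree $N-r$. Factoring $P$ gives the claim. □

So a zero-free design requires $p$ to be constant. In that case the network has $n(N-r)$ finite zeros, and a zero-free design exists if and only if $r^*(\mathcal G)=N$.

We often use the expansion of $\phi$ in walks. The weight of a walk is the product of its arc weights. The coefficient of $z^{-j}$ in $\phi$ is the total weight of the $s$–$t$ walks with $j$ nodes, counted with repetition. In particular,
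$$
\delta(\phi)=N\ \Longrightarrow\ \text{every node lies on an $s$–$t$ walk of nonzero weight}, \tag{2}
$$
because any other node could be deleted without changing $\phi$.

**Example 1.** Take two paths $s\to x\to t$ and $s\to x'\to t$, and attach to $x$ a directed cycle through $\ell$ new nodes. Give $x'\to t$ weight $-1$ and every other arc weight $1$. Then
$$
\phi(z)=\frac1{z^2}\Bigl(\frac{z^\ell}{z^{\ell+1}-1}-\frac1z\Bigr)=\frac1{z^3(z^{\ell+1}-1)} .
$$
Thus $\operatorname{ord}\phi=\ell+4=N$, although every simple $s$–$t$ path has three nodes.

We next recall some facts about continued fractions. If $a$ is a polynomial of degree $r\ge1$ and $f$ is strictly proper, then
$$
\operatorname{ord}\frac1{a-f}=r,\qquad \delta\Bigl(\frac1{a-f}\Bigr)=r+\delta(f). \tag{3}
$$
Indeed, if $f=\alpha/\beta$ is in lowest terms, then so is $\beta/(a\beta-\alpha)$.

A **ladder** on $k$ nodes is a bidirectional path $w_1\rightleftarrows\dots\rightleftarrows w_k$ with a loop at each node. When it is entered and left at $w_1$, its transfer function is
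$$
\cfrac{\beta_0}{z-\alpha_1-\cfrac{\beta_1}{\ddots-\cfrac{\beta_{k-1}}{z-\alpha_k}}}. \tag{4}
$$
Here $\alpha_j$ is the loop weight at $w_j$, and $\beta_0$ is the product of the entering and leaving weights. For $j\ge1$, $\beta_j$ is the product of the two weights between $w_j$ and $w_{j+1}$. If all $\beta_j$ are nonzero, then (4) has McMillan degree $k$ by (3).

For $f=\sum_{i\ge1}m_iz^{-i}$, let $\Delta_j(f)=\det(m_{a+b-1})_{a,b=1}^j$. Call $f$ **normal** if $\Delta_j(f)\neq0$ for $1\le j\le\delta(f)$. We use two classical results [7, 13].

- If $\delta(f)=j\ge1$, then $\Delta_j(f)\ne0$ (Kronecker).
- Every normal $f\in K(z)$ of McMillan degree $k\ge1$ has an expansion (4) with $\alpha_j\in K$ and $\beta_j\in K\setminus\{0\}$. It is computed by the Euclidean algorithm.

**Lemma 2.** *Let $f_0\in K(z)$ be strictly proper, and let $k\ge\max(1,\delta(f_0))$. There is a strictly proper $\psi\in K(z)$ such that $\psi$ and $f_0+\psi$ are normal, with McMillan degrees $k$ and $\delta(f_0)+k$.*

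**Proof.** Fix distinct rational numbers $\mu_1,\dots,\mu_k$ that are not poles of $f_0$, and put $\psi=\sum_i c_i/(z-\mu_i)$. The determinants $\Delta_j(\psi)$ and $\Delta_j(f_0+\psi)$ are polynomials in $c$.

Let $j\le k$. Taking exactly $j$ of the $c_i$ nonzero gives $\delta(\psi)=j$, so $\Delta_j(\psi)$ is a nonzero polynomial. It is also the homogeneous part of degree $j$ of $\Delta_j(f_0+\psi)$, which is therefore nonzero.

Let $k<j\le k+\delta(f_0)$. Taking exactly $j-\delta(f_0)$ of the $c_i$ nonzero gives $\delta(f_0+\psi)=j$. So $\Delta_j(f_0+\psi)$ is again a nonzero polynomial.

Choose $c\in(\mathbb Q\setminus\{0\})^k$ at which none of these polynomials vanishes. □

Finally, $\exists\mathbb R$ is the class of decision problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP. Deciding whether an integer polynomial of degree at most four, in any number of variables, has a real zero is $\exists\mathbb R$-complete [10].

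## 3 Encoding Equations in a Topology

### 3.1 Equations and Zero Patterns

A **simple system** $\mathcal E$ in variables $\xi_0,\dots,\xi_m$ is a list of equations of the forms
$$
\xi_i+\xi_j=\xi_k,\qquad \xi_i\xi_j=\xi_k .
$$
A *solution over $K$* must have $\xi_0=1$ and all $\xi_i\in K\setminus\{0\}$. The two lemmas of this subsection are versions of standard constructions. We include proofs because we need all the relevant quantities to be nonzero.

**Lemma 3.** *Deciding whether a simple system has a solution over $\mathbb R$ is $\exists\mathbb R$-hard.*

**Proof.** Let $F$ be an integer polynomial of degree at most four. Substitute $a_i-b_i$ for its $i$th variable, and rewrite $F=0$ as
$$
1+F_+(a,b)=1+F_-(a,b),
$$
where $F_\pm$ have nonnegative integer coefficients. Each side can be computed from $1$ and the $a_i,b_i$ by polynomially many additions and multiplications. Introduce a variable for every intermediate result, and equate the two final results by an equation $\xi_0\xi_j=\xi_k$.

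A solution of this system gives a zero of $F$. Conversely, a real zero of $F$ can be written with all $a_i,b_i>0$, and then all intermediate results are positive. □

A matrix *has a given pattern* if its entries are nonzero at exactly the prescribed positions.

**Lemma 4.** *From a simple system $\mathcal E$ one can compute, in polynomial time, patterns of sizes $M\times3$ and $J\times M$, without zero rows or columns, with the following property. The system has a solution over $K$ if and only if there are matrices $X\in K^{M\times 3}$ and $Y\in K^{J\times M}$ that have these patterns and satisfy $YX=0$.*

**Proof.** For each variable $\xi_i$, give $X$ three rows $P_i,Q_i,U_i$ with supports $\{1,2\}$, $\{1,3\}$, $\{2,3\}$. For each addition, give it three further rows $V,E_2,E_3$, used only for that equation, with supports $\{1,2,3\}$, $\{2\}$, $\{3\}$.

Each row of $Y$ is supported on one triple of rows of $X$. The triples are:

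- $\{P_i,Q_i,U_0\}$ and $\{P_0,Q_i,U_i\}$, for every $i$;
- $\{P_i,Q_k,U_j\}$, for every equation $\xi_i\xi_j=\xi_k$;
- $\{V,P_i,E_3\}$, $\{V,Q_j,E_2\}$ and $\{V,P_k,Q_k\}$, for every equation $\xi_i+\xi_j=\xi_k$.

The rows in a triple are nonzero and have distinct supports. Any nontrivial dependence among them therefore has three nonzero coefficients. So a suitable $Y$ exists exactly when every triple is linearly dependent.

Scaling the rows and columns of $X$ preserves this condition. We may thus assume
$$
P_i=(1,\alpha_i,0),\quad Q_i=(1,0,\beta_i),\quad U_i=(0,1,-\gamma_i),\quad V=(1,x,y),
$$
with $\alpha_0=\beta_0=1$. A triple $\{P_i,Q_k,U_j\}$ is dependent if and only if $\beta_k=\alpha_i\gamma_j$. The first group of triples therefore says that $\alpha_i=\beta_i=\gamma_i$ for all $i$. Call this common nonzero value $\xi_i$. The second group gives the multiplications. The three triples for an addition say that $x=\xi_i$, $y=\xi_j$ and $x+y=\xi_k$. This proves both directions. □

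In terms of the unscaled rows, the solution obtained from $X$ is
$$
\xi_i=\frac{(P_i)_2\,(P_0)_1}{(P_i)_1\,(P_0)_2}. \tag{5}
$$

### 3.2 Acyclic Networks

We now express all the equations $YX=0$ through one relative degree. Start with a skeleton graph on the nodes
$$
s_0,\quad a_1,a_2,a_3,\quad b_1,\dots,b_M,\quad c_1,\dots,c_J,\quad t_0 .
$$
It contains all arcs $s_0\to a_i$ and $c_j\to t_0$, and the arc $s_0\to t_0$. It also contains $a_i\to b_l$ when $X_{li}$ is prescribed to be nonzero, and $b_l\to c_j$ when $Y_{jl}$ is.

Let $e\ge1$ be the least integer such that $2^e$ bounds all in-degrees and out-degrees of the skeleton. Put $d=2e+1$. At each skeleton node, replace the outgoing arcs, if any, by an out-tree rooted there with one leaf per arc. Replace the incoming arcs in the same way by an in-tree. In these trees, every internal node has one or two children and all leaves have depth $e$.

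Join the two leaves that belong to a skeleton arc by a private directed path with at least one arc. Each skeleton arc has now become a path, called its **route**, whose number of arcs can be any integer at least $d$.

Give the routes $a_i\to b_l$ and $b_l\to c_j$ exactly $d$ arcs each. Their union is the **core**; let $n_0$ be its number of nodes. Give the route $s_0\to a_i$ exactly $d+in_0$ arcs, and the route $c_j\to t_0$ exactly $d+3jn_0$ arcs. Finally, let the route $s_0\to t_0$ have
$$
r=2d+(3J+4)n_0+1
$$
nodes. This value of $r$ is used in the rest of the construction.

Call the resulting topology $\mathcal W$, with input $s_0$ and output $t_0$. It is acyclic, its in-degrees and out-degrees are at most two, and every node lies on an $s_0$–$t_0$ path. Moreover,
$$
\text{each arc of }\mathcal W\text{ is the only arc entering its head or the only arc leaving its tail.} \tag{6}
$$

**Lemma 5.**

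1. *If $\mathcal E$ has a solution over $K$, then $\mathcal W$ has a weighting over $K$, nonzero on every arc, with transfer function $z^{-r}$.*
2. *Give the arcs of $\mathcal W$ nonzero weights in $K$, and add loops with arbitrary weights in $K$. If the transfer function has order at least $r$, then $\mathcal E$ has a solution over $K$.*

**Proof.** For any weighting as in the second part, the transfer function is
$$
\phi_{\mathcal W}=\pi_0+\sum_{i=1}^3\sum_{j=1}^J\pi'_j\,C_{ji}\,\pi_i . \tag{7}
$$
Here $C_{ji}$ is the transfer function of the core from $a_i$ to $c_j$. The functions $\pi_0,\pi_i,\pi'_j$ come from the other routes, with the core nodes omitted. Their orders are exactly $r$, $d+in_0$ and $d+3jn_0$.

Define $X_{li}$ and $Y_{jl}$ as the products of the arc weights along the corresponding routes. These matrices have the prescribed patterns, and
$$
C_{ji}(z)=(YX)_{ji}\,z^{-2d-1}+O(z^{-2d-2}). \tag{8}
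$$
The remainder vanishes when there are no loops.

For the first part, take $X,Y$ from Lemma 4. Put each nonzero entry on one private arc of its route, and give all other arcs weight $1$. Then every $C_{ji}$ is zero and $\phi_{\mathcal W}=z^{-r}$.

For the second part, (1) shows that a nonzero $C_{ji}$ has order between $1$ and $n_0$. Its term in (7) then has order in
$$
2d+(i+3j)n_0+\{1,\dots,n_0\}.
$$
These sets are pairwise disjoint and lie below $r$. Hence $\operatorname{ord}\phi_{\mathcal W}\ge r$ forces every $C_{ji}$ to vanish. By (8), $YX=0$, and Lemma 4 applies. □

### 3.3 Minimal Networks

Lemma 5 assumes that no arc of $\mathcal W$ is switched off. We replace this assumption by minimality of the realization.

Attach to each node $v$ of $\mathcal W$ its own directed cycle through $v$ and $2r$ new nodes. The resulting graph $\mathcal W^\circ$ has $n_1=(2r+1)|\mathcal W|$ nodes, where $|\mathcal W|$ is the number of nodes of $\mathcal W$. Add a ladder $w_1,\dots,w_{n_1}$ and the two arcs $t_0\to w_1$ and $w_1\to s_0$. Put a loop at every node.

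Call this topology $\mathcal H$, again with input $s_0$ and output $t_0$. It has $n_2=2n_1$ nodes. For every weighting,
$$
\phi_{\mathcal H}=\frac{\phi^\circ}{1-\psi\phi^\circ},\qquad \operatorname{ord}(\phi^\circ-\phi_{\mathcal W})>2r. \tag{9}
$$
Here $\psi$ is the transfer function (4) of the ladder, while $\phi^\circ$ and $\phi_{\mathcal W}$ belong to $\mathcal W^\circ$ and $\mathcal W$ with their loops. The inequality holds because an $s_0$–$t_0$ walk that enters an attached cycle must visit all its new nodes.

**Proposition 1.**

1. *If $\mathcal E$ has a solution over $K$, then $\mathcal H$ has a weighting over $K$ with $\phi_{\mathcal H}=1/(z^r-f)$, where $f\in K(z)$ is strictly proper and normal, and $\delta(f)=n_2-r$.*
2. *If a weighting of $\mathcal H$ over $K$ satisfies $\delta(\phi_{\mathcal H})=n_2$ and $\operatorname{ord}\phi_{\mathcal H}=r$, then $\mathcal E$ has a solution over $K$.*

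**Proof.** For the first part, weight $\mathcal W$ as in the first part of Lemma 5, and give all loops of $\mathcal W^\circ$ weight zero. Let the weights around the cycle at $v$ have product $\tau_v^{2r+1}$, where the $\tau_v$ are distinct positive rational numbers to be chosen. Summing over the number of turns around each cycle gives
$$
\phi^\circ=\sum_{\mathcal P}\operatorname{wt}(\mathcal P)\prod_{v\in\mathcal P}g_v,
\qquad g_v(z)=\frac{z^{2r}}{z^{2r+1}-\tau_v^{2r+1}},
$$
where $\mathcal P$ runs over the $s_0$–$t_0$ paths of $\mathcal W$.

The possible poles are the $n_1$ distinct numbers $\omega\tau_v$ with $\omega^{2r+1}=1$. The residue at $\omega\tau_v$ is a nonzero multiple of the value of
$$
\Phi_v(\eta)=\sum_{\mathcal P\ni v}\operatorname{wt}(\mathcal P)\prod_{u\in\mathcal P\setminus\{v\}}\eta_u
$$
at $\eta_u=g_u(\omega\tau_v)$.

The polynomial $\Phi_v$ is nonzero. Indeed, some path contains $v$, all path weights are nonzero, and distinct paths in an acyclic graph have distinct node sets. For fixed $\tau_v\ne0$, each $g_u(\omega\tau_v)$ is a nonconstant rational function of $\tau_u$ alone. These arguments therefore range independently over infinite sets, so the value of $\Phi_v$ is a nonzero rational function of $\tau$. Choose $\tau$ so that none of these finitely many functions vanishes. Then $\delta(\phi^\circ)=n_1$.

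By (9), $\phi^\circ=z^{-r}+O(z^{-2r-1})$. Hence $1/\phi^\circ=z^r-f_0$ with $f_0\in K(z)$ strictly proper, and (3) gives $\delta(f_0)=n_1-r$. Apply Lemma 2 with $k=n_1$, and realize the resulting $\psi$ on the ladder. Then (9) yields
$$
\phi_{\mathcal H}=\frac1{z^r-(f_0+\psi)},
$$
and $f=f_0+\psi$ has the required properties.

For the second part, we first show that every arc $u\to v$ of $\mathcal W$ has nonzero weight. Suppose it is the only arc of $\mathcal W$ entering $v$. Since $v\ne s_0$, it is then the only arc of $\mathcal H$ entering the set formed by $v$ and its cycle. That set does not contain the input, so (2) forces the weight to be nonzero. Otherwise, by (6), it is the only arc of $\mathcal W$ leaving $u$. Since $u\ne t_0$, it is the only arc of $\mathcal H$ leaving the set formed by $u$ and its cycle, and (2) applies again.

By (9), $\operatorname{ord}\phi^\circ=\operatorname{ord}\phi_{\mathcal H}=r$, and hence $\operatorname{ord}\phi_{\mathcal W}=r$. The second part of Lemma 5 completes the proof. □

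## 4 Lower Bounds for the Design of Networks

The last step enlarges Example 1. The node $x'$ is replaced by $\mathcal H$. The node $x$ is replaced by a graph of the same size as $\mathcal H$, which a signal must traverse twice in order to use the long cycle.

Put $k=n_2-r$. Let $\mathcal M$ consist of a directed path $x_1\to\dots\to x_r$, a ladder $y_1,\dots,y_k$, and the arcs $x_r\to y_1$ and $y_1\to x_1$. Its input is $x_1$, its output is $x_r$, and it has $n_2$ nodes.

Put $N_0=2n_2+2$ and let $\ell\ge N_0$. The topology $\mathcal G_\ell$ consists of disjoint copies of $\mathcal H$ and $\mathcal M$, together with:

- a new input node $s$, with arcs $s\to s_0$ and $s\to x_1$;
- a new output node $t$, with arcs $t_0\to t$ and $x_r\to t$;
- a **delay line** of $\ell$ new nodes, connected as $y_k\to o_1\to\dots\to o_\ell\to y_k$;
- a loop at every node.

It has $N=N_0+\ell$ nodes. Apart from its loop, each node has at most three incoming and three outgoing arcs. The number $N_0$ is polynomial in the size of $\mathcal E$, and $\mathcal G_\ell$ can be computed in time polynomial in that size and in $\ell$.

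**Theorem 1.** *For every simple system $\mathcal E$, every $\ell\ge N_0$ and every subfield $K\subseteq\mathbb R$, the following are equivalent.*

1. *The system $\mathcal E$ has a solution over $K$.*
2. *Some weighting of $\mathcal G_\ell$ over $K$ has $\operatorname{ord}\phi=N$.*
3. *Some transmitting weighting of $\mathcal G_\ell$ over $K$ has $\operatorname{ord}\phi>N_0$.*

**Proof.** Write $\phi=\phi_0+\phi_1$, where $\phi_0$ collects the walks that avoid the delay line and $\phi_1$ collects the others. Then $\operatorname{ord}\phi_1>\ell$, and
$$
\phi_0=\frac{\kappa_1\phi_{\mathcal H}+\kappa_2\phi_{\mathcal M}}{(z-L_{ss})(z-L_{tt})}. \tag{10}
$$
Here $\kappa_1$ and $\kappa_2$ are the products of the two weights that connect $\mathcal H$ and $\mathcal M$, respectively, to $s$ and $t$.

Every $s$–$t$ walk through the delay line uses all the arcs of the walk
$$
s,\ x_1,\dots,x_r,\ y_1,\dots,y_k,\ o_1,\dots,o_\ell,\ y_k,\dots,y_1,\ x_1,\dots,x_r,\ t. \tag{11}
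$$
This is the unique shortest such walk. It has $2+2(r+k)+\ell=N$ nodes.

**1 implies 2.** Weight $\mathcal H$ as in the first part of Proposition 1, so that $\phi_{\mathcal H}=1/(z^r-f)$. Since $f$ is normal with $\delta(f)=k$, it can be realized on the ladder of $\mathcal M$ and its two connecting arcs, with all non-loop weights nonzero. Give $t_0\to t$ weight $-1$. Give all remaining non-loop arcs weight $1$, and all remaining loops weight $0$.

Then $\phi_{\mathcal M}=1/(z^r-f)$, so $\phi_0=0$ by (10). The walk (11) has nonzero weight. Therefore $\operatorname{ord}\phi=\operatorname{ord}\phi_1=N$.

**2 implies 3.** This holds because $N>N_0$.

**3 implies 1.** Both $\phi$ and $\phi_1$ have order greater than $N_0$, and hence so does $\phi_0$. But $\phi_0$ is the transfer function of a graph with $N_0$ nodes. By (1), $\phi_0=0$.

It follows that $\phi_1=\phi\ne0$, so some walk through the delay line has nonzero weight. Thus every arc of (11) has nonzero weight. In particular:

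- $\kappa_2\ne0$;
- the path $x_1\to\dots\to x_r$ has transfer function $1/a$, where $a$ is a polynomial of degree $r$;
- the ladder of $\mathcal M$ has a transfer function $f$ of the form (4) with all $\beta_j\ne0$, so $\delta(f)=k$.

By (3), $\phi_{\mathcal M}=1/(a-f)$ has order $r$ and McMillan degree $r+k=n_2$. Since $\phi_0=0$, equation (10) shows that $\phi_{\mathcal H}$ is a nonzero constant multiple of $\phi_{\mathcal M}$. The second part of Proposition 1 now gives a solution of $\mathcal E$ over $K$. □

The threshold $N_0$ does not depend on $\ell$. This gives the main result.

**Theorem 2.** *Fix an agent of order $n$ without finite zeros, and fix $\varepsilon\in(0,1)$.*

1. *Deciding whether a topology admits a zero-free design is $\exists\mathbb R$-complete.*
2. *It is $\exists\mathbb R$-hard to distinguish topologies with $r^*(\mathcal G)=N$ from topologies with $r^*(\mathcal G)\le N^\varepsilon$. In the latter case, every transmitting weighting gives at least $n(N-N^\varepsilon)$ finite zeros, counted with multiplicity.*

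*Both statements hold for topologies with a loop at every node, and also for topologies without loops. In either case the in-degrees and out-degrees may be restricted to at most four.*

**Proof.** By Lemma 1, a zero-free design exists exactly when $r^*(\mathcal G)=N$. This is the real solvability of
$$
v_0=e_s,\qquad v_{j+1}=Lv_j,\quad e_t^\top v_j=0\quad(0\le j\le N-2),\qquad e_t^\top v_{N-1}\ne0,
$$
with the arc weights and the vectors $v_j$ as unknowns. So the problem belongs to $\exists\mathbb R$.

For hardness, take a simple system $\mathcal E$ and set $\ell=(2N_0)^{\lceil1/\varepsilon\rceil}$. Then $\mathcal G_\ell$ has polynomial size and $2N_0\le N^\varepsilon$. By Theorem 1, $r^*(\mathcal G_\ell)=N$ if $\mathcal E$ has a real solution, and $r^*(\mathcal G_\ell)\le N_0$ otherwise. Lemmas 1 and 3 give both statements for topologies with loops.

To remove the loops, split each node $v$ into two nodes joined by an arc $v'\to v''$. Replace each old arc $u\to v$, including each loop, by $u''\to v'$. Use $s'$ as input and $t''$ as output. Let $L$ contain the weights of the replaced arcs, and let the diagonal matrix $\Theta$ contain those of the arcs $v'\to v''$. The new transfer function is
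$$
\Theta_{tt}\,e_t^\top(z^2I-L\Theta)^{-1}e_s .
$$
The matrix $L\Theta$ is a weighting of the old topology, and $\Theta=I$ is allowed. Hence splitting doubles both $N$ and $r^*$. It preserves the degree bound, and $2N_0\le(2N)^\varepsilon$, so the gap is preserved as well. □

Applying the theorem with $\varepsilon/2$ shows that no polynomial-time algorithm approximates $r^*$ within a factor $N^{1-\varepsilon}$ unless $\mathrm P=\exists\mathbb R$. That equality would imply $\mathrm P=\mathrm{NP}$.

### 4.1 Minimum Phase Design

For some standard agents, allowing stable zeros does not make the problem easier.

**Corollary 1.** *Fix an agent $g=p/q$ whose finite zeros lie in the open unit disc. Assume that $q-\lambda p$ has a root of modulus at least one for every $\lambda\in\mathbb C$. Then deciding whether a topology admits a minimum phase design is $\exists\mathbb R$-complete.*

*For fixed $\varepsilon\in(0,1)$, it is $\exists\mathbb R$-hard to distinguish topologies that admit such a design from those on which every transmitting weighting gives at least $N-N^\varepsilon$ zeros of modulus at least one, counted with multiplicity. Both statements apply to the double integrator $g(z)=(z-1)^{-2}$.*

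**Proof.** In Lemma 1, the factor $p$ has only stable roots, while each factor $q-\lambda_jp$ has a root of modulus at least one. So there are at least $N-\operatorname{ord}\phi$ such zeros, and there are none if $\operatorname{ord}\phi=N$. Theorem 2 now applies. For the double integrator, the roots of $q-\lambda p$ are $1\pm\sqrt\lambda$, and one of them has real part at least one. □

Some assumption on the agent is necessary. Suppose that $p$ and $q-\lambda p$ both have all their roots in the open unit disc for some real $\lambda$, and that every node has a loop. Put weight $\lambda$ on the loops, weight $1$ on one simple $s$–$t$ path, and weight $0$ elsewhere. Every $\lambda_j$ in Lemma 1 then equals $\lambda$, so this is a minimum phase design.

### 4.2 Arithmetic of the Weights

Theorem 1 also gives obstructions that need no complexity assumption.

**Corollary 2.** *Fix an agent of order $n$ without finite zeros.*

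1. *For every $\varepsilon\in(0,1)$, there is a topology that admits a zero-free design, although every transmitting weighting whose entries are expressible by radicals over $\mathbb Q$ gives at least $n(N-N^\varepsilon)$ finite zeros.*
2. *There are a constant $c>0$ and arbitrarily large topologies with the following property. Each admits a zero-free design with integer weights, but every real zero-free design contains two nonzero weights whose ratio has modulus at least $2^{2^{N^c}}$.*

**Proof.** For the first part, write $\xi^5=\xi+1$ as a simple system. It has a positive real solution. The polynomial $\xi^5-\xi-1$ has Galois group $S_5$, so there is no solution in the field $K$ of real numbers expressible by radicals. Choose $\ell$ so large that $N_0\le N^\varepsilon$, and apply Theorem 1 over $\mathbb R$ and over $K$, together with Lemma 1.

For the second part, use the system
$$
\xi_0+\xi_0=\xi_1,\qquad \xi_j\xi_j=\xi_{j+1}\quad(1\le j\le m),
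$$
and take $\ell=N_0$. Its unique solution is rational and has $\xi_{m+1}=2^{2^m}$. Theorem 1 gives a rational zero-free design. Multiplying $L$ by a common denominator preserves $\operatorname{ord}\phi$ and makes the weights integers.

Now take any real zero-free design. The proofs of Theorem 1, Proposition 1 and Lemma 5 show that its route products form matrices $X,Y$ with the prescribed patterns and $YX=0$. By (5), $2^{2^m}$ is a quotient of two products of $2d$ nonzero weights each. So some ratio of two such weights has modulus at least $2^{2^m/(2d)}$. Since $d=O(\log m)$ and $N=m^{O(1)}$, the claim follows for large $m$. □

## 5 Conclusions

The relative degree condition of [14] is easy to check for given weights. We have shown that deciding whether it can be met on a prescribed directed graph is $\exists\mathbb R$-complete, and that the best attainable relative degree is hard to approximate within $N^{1-\varepsilon}$. This determines the complexity of zero-free design for SISO networks of identical agents without finite zeros, and of minimum phase design for double integrators.

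The construction uses one-way links and constant weights of both signs. It does not cover symmetric weights on undirected graphs. Nor does it cover time-varying topologies, which have also been proposed as a defence against attacks [8].
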